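\documentclass[twoside,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{colonequals}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newcommand{\pro}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\naf}{\mathbf{not}\;}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Corollary}[Definition]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Definition]{Example}

\begin{document}

\title{On the Typical Query Complexity of Probabilistic Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the query complexity of probabilistic logic programs (the program is fixed, the query is the input) when the evidence is generated by the program itself. In the worst case this complexity is $\mathsf{PP}$-complete, and even approximation is hard. We show that, under the well-founded semantics, \emph{every} function-free program has a randomized polynomial-time algorithm that, on all but an exponentially small fraction of its evidence, computes the probability of the evidence up to an exponentially small relative error and samples the posterior distribution up to an exponentially small error. There is no restriction on arity, number of variables, recursion or negation, and no identifiability assumption. The result persists when an adversary supplies a database and chooses the atoms to be observed, provided these choices are slightly perturbed at random. The algorithm rests on a description of the posterior, which is essentially the prior restricted to one equivalence class whose probability is given by an exact product formula. We also show that no such algorithm exists for the credal semantics, unless there are no one-way functions.
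\end{abstract}

\section{Introduction}\label{section:Introduction}

A probabilistic logic program in the style of \citet{Poole93} and \citet{Sato95} consists of rules and independent probabilistic facts. Such a program is usually short, and it is confronted with large amounts of evidence. \citet{CM17} captured this situation with the notion of \emph{query complexity}: the cost of computing $\pro(\bQ|\bE)$ when the program is fixed and the sets of truth assignments $\bQ$ and $\bE$ are the input. They proved that query complexity is $\mathsf{PP}$-complete for acyclic programs, for stratified programs and under the well-founded semantics, and that it is $\mathsf{PP}^{\mathsf{NP}}$-complete under the credal semantics. They left approximability as a question for future work.

In the worst case, approximation does not help. For instance, take the program
\begin{equation}\label{equation:Independent}
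\begin{array}{c}
0.5::\mathsf{edge}(X,Y). \qquad 0.5::\mathsf{on}(X). \\
\mathsf{clash}(X,Y) \colonminus \mathsf{edge}(X,Y), \mathsf{on}(X), \mathsf{on}(Y).
\end{array}
\end{equation}
Suppose $\bE$ says that $\mathsf{edge}$ is a given graph on $n$ individuals and that $\mathsf{clash}$ is false everywhere. Then $2^{n^2+n}\pro(\bE)$ is the number of independent sets of the graph, which cannot be approximated efficiently unless $\mathsf{NP}=\mathsf{RP}$ \citep{DFJ02}. But the program almost never produces this evidence, and anyone who observed it should reject the program. The evidence that the program does produce reveals $\mathsf{on}$ at once.

In this paper we ask whether some program is hard on its own evidence. Under the well-founded semantics, and hence for acyclic and stratified programs, the answer is no. Fix any program and any set of observed predicates. We give a polynomial-time algorithm that, on evidence about $n$ individuals drawn from the program, computes $\pro(\bE)$ within a factor $1\pm e^{-cn}$ and draws a total choice from $\pro(\cdot|\bE)$ within distance $e^{-cn}$, except with probability $e^{-cn}$. Thus $\pro(\bQ|\bE)$ can be estimated for every $\bQ$, however large. The same holds with an arbitrary database and an arbitrary pattern of missing observations, once these are perturbed by noise of any constant rate.

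The difficulty is that evidence need not reveal the probabilistic facts, even approximately. It may leave exponentially many explanations, related by symmetries that act on individuals, on pairs, or on larger tuples. We do not classify these symmetries. We show instead that almost all explanations are equivalent, in the sense that they make the same predictions about new individuals, and that an equivalence class can be explored one individual at a time by solving problems of the same kind with smaller arity.

We then turn to the credal semantics. Worst-case complexity says little about the price of this semantics, as $\mathsf{PP}$ and $\mathsf{PP}^{\mathsf{NP}}$ are equivalent under Turing reductions \citep{Toda91}. Typical evidence does separate the two semantics: we show that credal inference remains hard on it, if one-way functions exist.

Section~\ref{section:Background} reviews the background. Section~\ref{section:Typical} states the main theorem and compares it with earlier work. Section~\ref{section:Mechanisms} reduces programs to simpler objects, Section~\ref{section:Structure} describes the posterior distribution, and Section~\ref{section:WellFounded} gives the algorithm. Section~\ref{section:Credal} deals with the credal semantics, and Section~\ref{section:Conclusion} concludes.

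\section{Background}\label{section:Background}

\subsection{Probabilistic logic programs}

A \emph{probabilistic logic program}, or {\sc plp}, is a finite set of function-free normal rules together with a finite set of probabilistic facts $\alpha::A$, with $\alpha$ rational. We ground it over its own constants and a set $V$ of $n$ further constants, called \emph{individuals}. A \emph{total choice} $\theta$ keeps each grounding of each probabilistic fact $\alpha::A$ independently with probability $\alpha$, and so determines a ground normal program.

For a set $I$ of ground atoms, let $\Gamma(I)$ be the least model of the program obtained by deleting every rule with a subgoal $\naf A$ such that $A\in I$, and then erasing the remaining negative subgoals. The \emph{stable models} are the fixed points of $\Gamma$. In the \emph{well-founded model}, the atoms in the least fixed point of $\Gamma\circ\Gamma$ are $\mathsf{true}$, those outside its greatest fixed point are $\mathsf{false}$, and the others are $\mathsf{undefined}$ \citep{VG93}.

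The \emph{well-founded semantics} of a {\sc plp} is the distribution of the well-founded model of a random total choice \citep{HW12}. A {\sc plp} is \emph{consistent} if every total choice has a stable model. Its \emph{credal semantics} is then the set of all distributions obtained by dividing the probability of each total choice among its stable models \citep{Luk07,CM17}. The supremum of $\pro(\bQ|\bE)$ over this set is denoted by $\overline{\pro}(\bQ|\bE)$. The two semantics agree on stratified programs.

\subsection{Probability and algorithms}

We write $\tv$ for total variation distance. It is convex, and it is the least probability of disagreement over all couplings. We use Hoeffding's inequality, both for independent variables and for sampling without replacement \citep{Hoe63}. The letters $c$ and $K$ denote positive constants that may change from line to line and never depend on the number of individuals.

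Our algorithms may report failure, which counts as an outcome when distances are measured. They toss coins of rational bias. Simulating these with fair bits adds exponentially small errors, which we absorb in the constants.

\section{Typical queries}\label{section:Typical}

\subsection{The inference problem}

We let a {\sc plp} have \emph{database predicates}, which occur only in bodies and whose facts are supplied with the input. Each other predicate is declared \emph{hidden}, \emph{observed} or \emph{partly observed}. A \emph{design} $D$ on $V$ is a table with one bit for each ground atom of a database predicate, saying whether it is a fact, and one bit for each ground atom of a partly observed predicate, saying whether it is inspected. The \emph{evidence} of a total choice lists the well-founded values of all atoms of observed predicates and of all inspected atoms. Without database predicates we are in the setting of query complexity. The problem is:
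\begin{description}
\item[Fixed:] A {\sc plp} and a declaration of its predicates.
\item[Input:] A set $V$ of $n$ individuals, a design $D$ on $V$, and evidence $\bE$.
\item[Output:] An estimate $\hat m$ of $\pro(\bE)$, and a total choice $\hat\theta$ drawn approximately from $\pro(\cdot|\bE)$. Both probabilities refer to the program with the database in $D$.
\end{description}
The \emph{$\lambda$-perturbation} of a design flips each of its bits independently with probability $\lambda$, as in smoothed analysis \citep{ST04}. If all predicates are hidden or observed, the design is empty and nothing is perturbed.

\begin{Theorem}\label{theorem:Main}
Adopt the well-founded semantics. Fix a {\sc plp}, a declaration, and $\lambda\in(0,1/2]$. There are $c>0$ and a randomized polynomial-time algorithm with the following property, for all large $n$. Let $D$ be the $\lambda$-perturbation of an arbitrary design on $n$ individuals, and let $\bE$ be the evidence of a total choice drawn from the program. With probability at least $1-e^{-cn}$, the input $(D,\bE)$ is such that:
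\begin{itemize}
\item[(a)] the algorithm returns $\hat m$ with $|\hat m/\pro(\bE)-1|\le e^{-cn}$, with probability at least $1-e^{-cn}$;
\item[(b)] the distribution of $\hat\theta$ is within distance $e^{-cn}$ of $\pro(\cdot|\bE)$.
\end{itemize}
\end{Theorem}

The proof occupies Sections~\ref{section:Mechanisms} to~\ref{section:WellFounded}. The theorem asks nothing of $\bQ$, which may be chosen after $\bE$ is seen:

\begin{Corollary}
On every input satisfying (b), for every set $\bQ$ of assignments and every $\epsilon\ge 2e^{-cn}$, the number $\pro(\bQ|\bE)$ can be computed within $\epsilon$, with probability $0.9$, in time polynomial in $n$ and $1/\epsilon$.
\end{Corollary}
\begin{proof}
Draw $O(\epsilon^{-2})$ total choices, compute their well-founded models, and return the fraction that satisfy $\bQ$.
\end{proof}

The next example shows that the total choice cannot in general be recovered.

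\begin{Example}\label{example:Parity}
Take $0.5::\mathsf{r}(X,Y)$, with four rules stating that $\mathsf{odd}(X,Y,Z)$ holds when an odd number of $\mathsf{r}(X,Y)$, $\mathsf{r}(Y,Z)$, $\mathsf{r}(Z,X)$ hold. Let $\mathsf{r}$ be hidden and $\mathsf{odd}$ observed. For any $S\subseteq V$, we may \emph{switch} $\mathsf{r}$ by negating it on the pairs with exactly one element in $S$, and the evidence does not change. There are $2^{n-1}$ explanations. Each atom $\mathsf{r}(a,b)$ with $a\ne b$ has posterior probability $1/2$, and no single atom can be changed without contradicting the evidence. Linear algebra handles this program, but an arbitrary program offers no such algebra. \hfill$\Box$
\end{Example}

Program~(\ref{equation:Independent}) shows that Theorem~\ref{theorem:Main} fails for arbitrary evidence, unless $\mathsf{NP}=\mathsf{RP}$. The perturbation is also needed.

\begin{Example}\label{example:Circuit}
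Let $\mathsf{input}$ and $\mathsf{wire}$ be database predicates, and let $\mathsf{val}$ be partly observed, in
\[
\begin{array}{c}
0.5::\mathsf{bit}(X). \qquad
\mathsf{val}(X)\colonminus\mathsf{input}(X),\mathsf{bit}(X). \\
\mathsf{val}(X)\colonminus\mathsf{wire}(Y,X),\naf\mathsf{val}(Y).
\end{array}
\]
An unperturbed design can describe any circuit of NAND gates and inspect its outputs. A draw from the posterior then inverts the circuit on a random input. So Theorem~\ref{theorem:Main} fails for $\lambda=0$ if one-way functions exist. \hfill$\Box$
\end{Example}

\subsection{Related results}

Evidence is a known obstacle to lifted inference. Conditioning on binary predicates is $\#\mathsf{P}$-hard even for otherwise liftable models \citep{VD12}, and tractability has been regained by assuming that the evidence has bounded Boolean rank \citep{VD13}. Typical evidence on a random binary predicate has rank that grows with $n$. Theorem~\ref{theorem:Main} covers it, and covers all programs, at the price of an exponentially small error.

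Our first step is not new. By the zero-one law for fixed-point logic \citep{BGK85}, recursion and quantifiers can be eliminated on almost all structures. \citet{ACV92} used this to evaluate queries quickly on average, and \citet{Wei21} used it to show that stratified {\sc plp}s are asymptotically equivalent to determinate acyclic ones. These results go from the facts to their consequences. They do not say how to condition on evidence about the whole domain, and program~(\ref{equation:Independent}) is already determinate and acyclic. Functions definable without an order on random structures are also studied by \citet{DT23}, who ask when they can serve as pseudorandom generators.

The closest results in statistics concern stochastic block models, where each individual has a hidden label and each pair is observed through independent noise. When the blocks are distinguishable the labels can be recovered \citep{SN97}, and the likelihood is asymptotically that of the true labels, up to a permutation of the blocks \citep{Bickel13}. Theorem~\ref{theorem:Rigidity} below plays the corresponding role for hidden facts of any arity, with arbitrary symmetries. Different representations of the same \emph{infinite} exchangeable array are related by a theorem of Hoover and Kallenberg \citep[Chapter~7]{Kal05}, which gives neither finite bounds nor an algorithm.

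We borrow two techniques. Removing one individual at a time is the idea of domain recursion \citep{VdB11}, and we sample from a union of sets by the method of \citet{KLM89}.

\section{From programs to mechanisms}\label{section:Mechanisms}

\subsection{Links and mechanisms}

A \emph{vocabulary} is a finite set of predicates, possibly of arity zero. A \emph{structure} $x$ on a set $U$ assigns a truth value to every atom with arguments in $U$, repetitions allowed. Its restriction to $A\subseteq U$ is $x|A$.

Let $v\notin U$. The \emph{link} at $v$ of a structure on $U\cup\{v\}$ consists of the values of the atoms that mention $v$. If the vocabulary is $\rho$, the link is a structure on $U$ over a vocabulary $\rho'$, which has one predicate for each $\mathsf{r}\in\rho$ and each nonempty set of positions of $\mathsf{r}$ to be filled by $v$. We write $x*a$ for the structure with restriction $x$ and link $a$. For $w\notin A$, the \emph{type} of $w$ over $A$ in $x$ is the link at $w$ of $x|(A\cup\{w\})$. The types of distinct elements over $A$ involve disjoint sets of atoms.

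\begin{Definition}
A \emph{mechanism} $M$ consists of a base vocabulary $\beta$, a hidden vocabulary $\sigma$ with a rational probability in $(0,1)$ for each predicate, an output vocabulary $\tau$, and a map $F$. The map sends a base structure $b$ and a hidden structure $u$ on a set to an output $F(b,u)$ on the same set, and it commutes with restrictions and with renaming of elements.
\end{Definition}

Thus $F$ is given by a finite table. The \emph{prior} $\pro$ draws the hidden atoms independently, and a \emph{random extension} of $u$ to a larger set draws the missing hidden atoms in the same way. We write $\nu_b$ for the distribution of the output under the prior. If $u$ lives on a subset of the domain of $b$, then $\nu_b^u$ is the distribution of the output for a random extension of $u$. We omit restrictions of $b$ when the set is clear.

The \emph{dimension} of $M$ is the largest arity in $\sigma$, or $-1$ if $\sigma$ is empty. Our inductions pass from $M$ to its \emph{link mechanism} $M'$, which describes the arrival of an element $v$ when everything else is known. For $b$ on $U\cup\{v\}$ and $u$ on $U$, let $\ell(b,u)$ be the structure on $U$ made of $b|U$, the link of $b$ at $v$, and $u$. The bases of $M'$ are these structures. Its hidden structures are the hidden links $a$, and its output is the link of $F(b,u*a)$ at $v$. If $\sigma$ is nonempty, the dimension of $M'$ is one less than that of $M$. Primes, as in $\nu'_\ell$, refer to $M'$.

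Call $(b,u)$ \emph{$t$-saturated} if, over every set of fewer than $t$ elements, every type in the vocabulary $\beta\cup\sigma$ is realized. The next lemma is the argument of \citet{BGK85}, adapted to the well-founded semantics. It is the only place where the proof of Theorem~\ref{theorem:Main} looks at the rules.

\begin{Lemma}\label{lemma:Elimination}
For every {\sc plp} and declaration there are $t$ and a mechanism, whose bases are the designs and whose hidden structures are the total choices, such that $F(b,u)$ encodes the evidence of $u$ whenever $(b,u)$ is $t$-saturated.
\end{Lemma}
\begin{proof}
Remove the constants of the program by instantiating variables with them in all possible ways, and splitting each predicate according to the constants among its arguments. Facts with probability $0$ or $1$ are deterministic. Replace each other probabilistic fact $\alpha::A$, with variables $\bar X$, by $\alpha::\mathsf{h}(\bar X)$ and $A\colonminus\mathsf{h}(\bar X)$, where $\mathsf{h}$ is new. These predicates form $\sigma$. Let $t$ exceed all arities and the number of variables in every rule.

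Consider a map $I$ that assigns a set of ground atoms to each $t$-saturated $x=(b,u)$. Call it \emph{local} if the membership of $\mathsf{r}(\bar v)$ in $I(x)$ depends only on $\mathsf{r}$ and on $x|\bar v$ with the tuple $\bar v$ marked, up to isomorphism. Let $I$ and $J$ be local. Form the set of facts of $x$ and of heads of ground rules whose positive subgoals are in $J(x)$ and whose negated atoms are outside $I(x)$. This map is again local, because saturation lets us copy a ground rule from one structure into another, one individual at a time. Constant maps to the empty set and to the set of all atoms are local, and so are unions and intersections of local maps. Hence $\Gamma$ preserves locality, and both extreme fixed points of $\Gamma\circ\Gamma$ are local.

So the well-founded value of $\mathsf{r}(\bar v)$ is a fixed function of $x|\bar v$. Apply this function to all structures, and let $F$ report, for each atom that is observed or inspected, whether its value is $\mathsf{true}$ and whether it is $\mathsf{false}$.
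\end{proof}

\subsection{Rich and regular structures}

A \emph{profile} is a nonincreasing function $\gamma:\mathbb{N}\to(0,1]$. Below, $t\ge2$.

\begin{Definition}
A base $b$ on $U$ is \emph{$(\gamma,t)$-rich} if $|U|\ge t$ and, for every $A\subseteq U$ with $|A|\le t$, every base type over $A$ is realized by at least $\gamma(|A|)|U|$ elements. The pair $(b,u)$ is \emph{$(\gamma,t)$-regular} if, in addition, for every such $A$, base type $p$ and hidden type $q$, the fraction of elements with hidden type $q$, among those with base type $p$, is within a factor $1\pm1/t$ of $\pro(q)$.
\end{Definition}

Both properties become stronger as $t$ grows, and both can be checked in polynomial time. A $(\gamma,t)$-regular pair is $t$-saturated. When $b$ is understood we say that $u$ is regular. Let $d(j)$ be the number of base atoms in a type over $j$ elements. A \emph{fair extension} of a base fills in the missing atoms with fair coins.

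\begin{Lemma}\label{lemma:Regular}
For every mechanism and profile $\gamma$ there is a profile $\gamma^*$ such that, for every $t$, the following hold for some $c>0$ and all large $T$.
\begin{itemize}
\item[(a)] If $b$ is $(\gamma,T)$-rich on $U$ and $u$ is drawn from the prior, then $(b,u)$ is $(\gamma,t)$-regular with probability at least $1-e^{-c|U|}$.
\item[(b)] If $(b,u*a)$ is $(\gamma,T)$-regular on $U\cup\{v\}$, then $(\ell(b,u),a)$ is $(\gamma^*,t)$-regular for $M'$.
\item[(c)] Let $(b,u)$ be $(\gamma,T)$-regular on $U$. Take a fair extension of $b$ and a random extension of $u$ to new elements $w_1,w_2,\dots$ With probability at least $0.9$, the result is $(\gamma^*,t)$-regular on $U\cup\{w_1,\dots,w_j\}$ for all $j\ge0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\kappa(j)$ be the least probability of a hidden type over $j$ elements, and put $\gamma^*(j)=\gamma(j+1)\kappa(j)2^{-d(j)}/4$.

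Part (a) is Hoeffding's inequality, with a union bound over polynomially many triples $(A,p,q)$.

For (b), a type over $A$ for $M'$ is a type over $A\cup\{v\}$ for $M$. Its base part consists of a base type $p$ over $A\cup\{v\}$ and a hidden type $q$ over $A$. Its hidden part $q'$ consists of the remaining hidden atoms. The number of elements with $(p,q,q')$ is $(1\pm1/T)\pro(q)\pro(q')$ times the number with $p$. Summing over $q'$ gives richness, and dividing gives regularity.

For (c), fix a segment with $k$ elements and a subset $A$ of it, $|A|\le t$. An element of $U\setminus A$ has a given type over $A\cap U$, and the rest of its type over $A$ is fresh. The type of a new element is entirely fresh. So the expected number of elements with base type $p$ is at least $\gamma(|A|)2^{-d(|A|)}(k-t)$, and the expected number with $(p,q)$ is $(1\pm1/T)\pro(q)$ times the expected number with $p$. These counts are sums of independent indicators. For large $T$, regularity therefore fails on this segment with probability at most $Kk^te^{-ck}$, and the sum over $k\ge T$ is below $0.1$.
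\end{proof}

A \emph{halving tree} on $V$ with parameter $h$ is a binary tree of sets with root $V$. Each internal node is the disjoint union of its two children, whose sizes differ by at most one, and each leaf has at least $h$ and fewer than $2h$ elements. For each node $S$ and each child, fix an order in which the other elements of $S$ are added to that child. A \emph{step} is a pair $(U,v)$ where $U$ is the current set and $v$ is the next element. A \emph{chain} of steps thus leads from every node to $V$.

\begin{Lemma}\label{lemma:Halving}
Fix $\gamma$, $t$ and a sufficiently large $h$. If two bases are $(\gamma,t)$-rich on $V$ and $|V|\ge2h$, there is a halving tree such that both are $(\gamma/6,t)$-rich on every set of every chain. It can be found in polynomial time, except with probability $2^{-|V|}$.
\end{Lemma}
\begin{proof}
We maintain that, in each node $S$ and for both bases, each type over each $A\subseteq S$ with $|A|\le t$ is realized by at least $(\gamma(|A|)-|S|^{-1/4})|S|$ elements of $S$. Split $S$ at random into halves $S_0$ and $S_1$. We have $|S_i|^{-1/4}-|S|^{-1/4}\ge|S|^{-1/4}/10$. By Hoeffding's inequality, with probability at least $1/2$, each type over each such $A\subseteq S$ is realized by at least $(\gamma(|A|)-|S_i|^{-1/4})|S_i|$ elements of $S_i$, for $i=0,1$. This can be checked, and we try up to $2|V|$ splits. If $h^{-1/4}\le\gamma(t)/2$, the last count is at least $\gamma(|A|)|S|/6$. So every set between $S_i$ and $S$ is $(\gamma/6,t)$-rich.
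\end{proof}

\section{The structure of the posterior distribution}\label{section:Structure}

\subsection{Equivalent explanations}

Fix a base $b$ on $U$. Two hidden structures on $U$ are \emph{equivalent}, written $u^1\equiv u^2$, if $\nu_{b^+}^{u^1}=\nu_{b^+}^{u^2}$ for every extension $b^+$ of $b$ to a finite superset of $U$. In words, they explain the same output and make the same predictions about new individuals. The class of $u$ is $[u]$, its \emph{mass} is $\mu_b(u)=\pro([u])$, and $\pi_u$ is the prior conditioned on $[u]$.

Equivalent structures have the same output, but the converse is false. In Example~\ref{example:Parity} the classes are the switching classes. If $0.5$ is replaced by $0.3$, switching still preserves the evidence, but it changes the predictions. Our structural result says that the converse does hold among regular structures, and that masses factorize.

\begin{Theorem}\label{theorem:Rigidity}
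For every mechanism and profile $\gamma$, the following hold for all large $t$.
\begin{itemize}
\item[(a)] If $(b,u^1)$ and $(b,u^2)$ are $(\gamma,t)$-regular and have the same output, then $u^1\equiv u^2$.
\item[(b)] Let $b$ be a base on $U\cup\{v\}$, let $(b|U,u)$ be $(\gamma,t)$-regular, and let $\ell=\ell(b,u)$. Then $u*a^1\equiv u*a^2$ if and only if $a^1$ and $a^2$ are equivalent for $M'$ over $\ell$. Moreover, for every link $a$,
\begin{equation}\label{equation:Product}
\mu_b(u*a)=\mu_{b|U}(u)\,\mu'_\ell(a).
\end{equation}
\end{itemize}
\end{Theorem}

We begin with some properties that need no regularity. A base on a countably infinite set is \emph{universal} if, over each finite subset, it contains infinitely many disjoint copies of every finite extension of its restriction to that subset. A fair extension to infinitely many new elements is almost surely universal.

\begin{Lemma}\label{lemma:Classes}
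\begin{itemize}
\item[(a)] If $u^1\not\equiv u^2$, then $\tv(\nu^{u^1}_{b^+},\nu^{u^2}_{b^+})\to1$ as $b^+$ exhausts a universal extension of $b$.
\item[(b)] Fix a base on $U^+\supseteq U$. Equivalent structures on $U^+$ have equivalent restrictions to $U$. Random extensions of equivalent structures on $U$ fall in each class on $U^+$ with the same probability.
\item[(c)] If $a^1$ and $a^2$ are equivalent for $M'$ over $\ell(b,u)$, then $u*a^1\equiv u*a^2$.
\end{itemize}
\end{Lemma}
\begin{proof}
Given $u$ on $U$, the outputs on disjoint copies of one finite extension, each taken together with $U$, are independent and identically distributed. The law of large numbers gives (a). It also shows that, under a universal base, the class of the hidden structure on any finite set is almost surely a function of the infinite output. Conversely, the distribution of the infinite output, given the hidden structure on a finite set, depends only on its class. Applying these two facts to $U$ and $U^+$ gives (b).

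For (c), extend the base and condition on all hidden atoms that do not mention $v$. This fixes the output away from $v$, and it fixes an extension of $\ell(b,u)$. The link of the output at $v$ then has the same distribution for $a^1$ and $a^2$.
\end{proof}

Let $u^+$ extend $u$. Two consequences of (b) are used below. A draw from $\pi_{u^+}$ restricts to a draw from $\pi_u$, and
\begin{equation}\label{equation:Markov}
\mu(u^+)=\mu(u)\cdot\pro(\text{a random extension of $u$ lies in }[u^+]).
\end{equation}

\subsection{From small marginals to the whole distribution}

Call two bases $b^1,b^2$ on the same set \emph{$t$-indistinguishable} if $\nu_{b^1}$ and $\nu_{b^2}$ have the same marginal on every subset with at most $t$ elements.

\begin{Proposition}\label{proposition:Global}
For every mechanism and profile $\gamma$ there are $t$ and $c>0$ such that any two $t$-indistinguishable $(\gamma,t)$-rich bases on a set $V$ satisfy $\tv(\nu_{b^1},\nu_{b^2})\le e^{-c|V|}$.
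\end{Proposition}

We assume nothing about how the two bases are related to each other. This matters because, in the induction, they contain two different explanations of the same output. The proof uses two lemmas. The first shows that indistinguishability passes to links.

\begin{Lemma}\label{lemma:Prediction}
For every mechanism, profile $\gamma$ and integer $s$, the following holds for all large $t$. Let $b^1,b^2$ be $t$-indistinguishable bases on $U\cup\{v\}$. Let $(b^1|U,u^1)$ and $(b^2|U,u^2)$ be $(\gamma,t)$-regular and have the same output. Then $\ell(b^1,u^1)$ and $\ell(b^2,u^2)$ are $s$-indistinguishable for $M'$.
\end{Lemma}
\begin{proof}
Fix $A\subseteq U$ with $|A|\le s$; all types are over $A$. Let $p^i(w)$ be the type of $w$ in $b^i$, and let $z^i=u^i|A$. Let $L^i(z,p)$ be the distribution of the output type of an element with base type $p$, when $A$ carries the base $b^i|A$ and the hidden structure $z$. We must show that $L^1(z^1,p^1(v))=L^2(z^2,p^2(v))$. Up to renaming, these distributions come from a finite list that depends only on $M$ and $s$. So there is $g>0$ such that distinct ones are at distance at least $g$.

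Let $y_w$ be the type of $w\in U\setminus A$ in the common output. For a set $W\subseteq U\setminus A$ of $r$ elements, let $R_W$ be the distribution, under $\nu_{b^i}$, of the output type of $v$ given that each $w\in W$ has output type $y_w$. If $t\ge s+r+1$, this is the same for $i=1$ and $i=2$. Output types of distinct elements are independent given $z$, so
\[
R_W=\sum_z\omega^i(z)\,L^i(z,p^i(v)),\qquad
\omega^i(z)\propto\pro(z)\prod_{w\in W}L^i(z,p^i(w))(y_w).
\]

Fix $i$, drop it from the notation, and write $z^*$ for $z^i$. Call $z$ \emph{wrong} if $L(z,p(v))\ne L(z^*,p(v))$. Let $w$ be uniform in $U\setminus A$, and let $f_p$ be the probability that it has base type $p$. Richness gives $f_{p(v)}\ge\gamma(s)$. By regularity, the distribution of $y_w$ given $p(w)=p$ is at most $(1+1/t)L(z^*,p)$ pointwise. Any two distributions satisfy $\sum_y\sqrt{P(y)Q(y)}\le1-\tv(P,Q)^2/2$. Hence, for wrong $z$ and large $t$,
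\[
\ex\sqrt{\frac{L(z,p(w))(y_w)}{L(z^*,p(w))(y_w)}}
\le\Big(1+\frac1t\Big)\Big(1-\frac{\gamma(s)g^2}{2}\Big)
\le\eta:=1-\frac{\gamma(s)g^2}{4}.
\]
Now draw the $r$ elements of $W$ independently. As $\omega(z)\le\sqrt{\omega(z)/\omega(z^*)}$, the total weight of the wrong $z$ has expectation at most $K\eta^r$, with $K$ independent of $r$ and $t$. Choose $r$ so that this weight is below $g/2$ with probability at least $0.9$. Then choose $t$ so large that the $r$ draws are distinct with probability at least $0.9$.

Some $W$ therefore works for both values of $i$. Then $R_W$ is at distance less than $g/2$ from both $L^1(z^1,p^1(v))$ and $L^2(z^2,p^2(v))$, so these are equal.
\end{proof}

\begin{Lemma}\label{lemma:Coupling}
Suppose Proposition~\ref{proposition:Global} holds for $M'$. For every $\gamma$ there are $t$ and $c>0$ with the following property. Let $U_0\subset\dots\subset U_k$ grow one element at a time, let $b^1,b^2$ be $t$-indistinguishable bases on $U_k$, and let $u^1,u^2$ be hidden structures on $U_0$ such that $(b^1,u^1)$ and $(b^2,u^2)$ have the same output there. Let $\epsilon_i$ be the probability that a random extension of $u^i$ fails to be $(\gamma,t)$-regular with $b^i$ on some $U_j$, $0\le j\le k$. Then
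\[
\tv(\nu_{b^1}^{u^1},\nu_{b^2}^{u^2})\le e^{-c|U_0|}+\epsilon_1+\epsilon_2 .
\]
\end{Lemma}
\begin{proof}
Take $t',c'$ from Proposition~\ref{proposition:Global} for $M'$ and $\gamma^*$. Let $t$ be large enough for Lemma~\ref{lemma:Prediction} with $s=t'$, and for Lemma~\ref{lemma:Regular}(b) to yield $(\gamma^*,t')$-regular links. We may assume $|U_0|\ge t$, as otherwise $\epsilon_1=1$.

Build the two extensions together. At step $j$, let $\ell^1,\ell^2$ be the current bases of $M'$. Draw the two output links from an optimal coupling of $\nu'_{\ell^1}$ and $\nu'_{\ell^2}$, and then draw each hidden link given its output. Each side is a random extension. Call step $j$ \emph{safe} if the outputs agree on $U_j$, both sides are regular on $U_j$, and $\ell^1,\ell^2$ are $(\gamma^*,t')$-rich. Safety is decided before the step is taken. By Lemma~\ref{lemma:Prediction} and the hypothesis, a safe step produces a disagreement with probability at most $e^{-c'|U_j|}$. If both sides are regular on all the $U_j$, a first disagreement can only occur at a safe step. Finally, $\sum_je^{-c'|U_j|}\le e^{-c'|U_0|/2}$ for large $t$.
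\end{proof}

Started from a set of constant size, Lemma~\ref{lemma:Coupling} only gives a small constant error. We amplify it by using that the outputs on two disjoint sets are independent, given the hidden atoms of arity zero.

\begin{proof}[Proof of Proposition~\ref{proposition:Global}]
Use induction on the dimension. If $\sigma$ is empty the output is deterministic, and it suffices that $t$ bound the arities in $\tau$. Otherwise Lemma~\ref{lemma:Coupling} is available.

Let $Z$ be the set of assignments to the hidden atoms of arity zero. There is $\delta>0$ with the following property: if $R\subseteq Z\times Z$ has probability at least $1-\delta$ under some coupling of the prior on $Z$ with itself, then it has probability one under some such coupling. Indeed there are finitely many $R$, and for each the largest probability is attained.

Take $t_1$ from Lemma~\ref{lemma:Coupling} for $\gamma/6$, and $T$ from Lemma~\ref{lemma:Regular}(a) for $\gamma/6$ and $t_1$. Apply Lemma~\ref{lemma:Halving} with $T$ and a large $h$, and let $t\ge\max(T,t_1,2h)$. Under the prior, the probability that either side fails to be $(\gamma/6,t_1)$-regular somewhere on the chain from a node $S$ to $V$ is at most $Ke^{-c|S|}$, with $K$ and $c$ independent of $h$.

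Let $\Delta(S)$ be the distance between the marginals of $\nu_{b^1}$ and $\nu_{b^2}$ on $S$. Couple two draws from the prior on $S$ so that their outputs differ with probability $\Delta(S)$, and average Lemma~\ref{lemma:Coupling}. For every ancestor $S^+$ of $S$ we get
\begin{equation}\label{equation:Growth}
\Delta(S^+)\le\Delta(S)+Ke^{-c|S|}.
\end{equation}
Let $V_0,V_1$ be the children of $V$. Leaves have $\Delta=0$, so $\Delta(V_0)\le\delta/2$ if $h$ is large.

Couple draws $u^1,u^2$ from the prior on $V_0$ so that their outputs agree with probability at least $1-\delta/2$. By Markov's inequality, except with probability $\delta/4$, the conditional probability given $u^i$ of an irregularity on the chain from $V_0$ to $V$ is at most $(4/\delta)Ke^{-c|V_0|}$. By Lemma~\ref{lemma:Coupling}, with probability at least $1-\delta$ we have
\[
\tv(\nu_{b^1}^{u^1},\nu_{b^2}^{u^2})\le\zeta,\qquad\text{where }\zeta=Ke^{-c|V|}.
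\]
Since $V_1$ is disjoint from $V_0$, the marginal of $\nu_{b^i}^{u^i}$ on $V_1$ depends on $u^i$ only through its part $z^i\in Z$. Let $R$ be the set of pairs $(z^1,z^2)$ for which these two marginals are within $\zeta$. It has probability at least $1-\delta$ under our coupling, hence probability one under another coupling. By convexity, $\Delta(V_1)\le\zeta$. Now (\ref{equation:Growth}) gives $\Delta(V)\le Ke^{-c|V|}$, and increasing $t$ absorbs $K$.
\end{proof}

\subsection{Exact equivalence}

Inequivalent structures are eventually at distance almost one, by Lemma~\ref{lemma:Classes}(a). This lets us turn approximate statements into exact ones.

\begin{proof}[Proof of Theorem~\ref{theorem:Rigidity}]
(a) Take a fair extension of $b$ to infinitely many elements. Given it, let $\epsilon_i$ be the probability that a random extension of $u^i$ fails, on some initial segment, the regularity that Lemma~\ref{lemma:Coupling} requires for $\gamma^*$. For large $t$, Lemma~\ref{lemma:Regular}(c) gives $\ex[\epsilon_1+\epsilon_2]\le0.2$. So some universal extension has $\epsilon_1+\epsilon_2\le0.2$. Use it as both bases in Lemma~\ref{lemma:Coupling}. On every initial segment the two output distributions are within $0.2+e^{-ct}\le1/2$. By Lemma~\ref{lemma:Classes}(a), $u^1\equiv u^2$.

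(b) One direction is Lemma~\ref{lemma:Classes}(c), and (\ref{equation:Product}) follows from the equivalence and (\ref{equation:Markov}). So assume $u*a^1\equiv u*a^2$. Take a fair extension of $b$ to $w_1,w_2,\dots$, and put $U_j=U\cup\{w_1,\dots,w_j\}$, a set that omits $v$. For an extension $x$ of $u$ to $U_k$, let $x_j=x|U_j$, write $x_{j+1}=x_j*e_j$, and let $\ell_j=\ell(b|U_{j+1},x_j)$. Call $x$ \emph{smooth} if every pair $(\ell_j,e_j)$ with $j<k$ is $(\gamma^{**},t')$-regular, where $t'$ is large enough for part (a) applied to $M'$ and $\gamma^{**}=(\gamma^*)^*$. By parts (c) and (b) of Lemma~\ref{lemma:Regular}, for large $t$ we can fix a universal extension of $b$ under which a random extension of $u$ to $U_k$ is smooth with probability at least $0.9$, for every $k$.

Take a random extension of $u*a^i$ to $U_k\cup\{v\}$. Let $X$ be its restriction to $U_k$, let $Y$ be its whole output, and let $P_i$ be the distribution of $(X,Y)$. The distribution of $X$ does not depend on $i$. By assumption neither does that of $Y$, which we call $P_Y$.

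Condition on $X_j=x_j$ and on all other hidden atoms that do not mention $w_{j+1}$. This fixes an extension of $\ell_j$. So replacing $e_j$ by a link equivalent to it for $M'$ does not change the conditional distribution of $Y$. Averaging over those other atoms and applying Bayes' rule,
\[
P_i(X_{j+1}=x_{j+1}\mid X_j=x_j,\,Y=y)\le\frac{\pro(e_j)}{\mu'_{\ell_j}(e_j)} .
\]
Let $g(x)$ be the product of the right-hand sides over $j<k$. Then $P_i(x,y)\le P_Y(y)g(x)$ for $i=1,2$, and so
\[
\min\{P_1(x,y),P_2(x,y)\}\ge P_1(x,y)+P_2(x,y)-P_Y(y)g(x).
\]
For fixed $y$, the sum of $g(x)$ over the smooth $x$ with output $y|U_k$ is at most one. Indeed, given $x_j$, the regular links with the prescribed output lie in a single class, by part (a) for $M'$. Summing the last display over $y$ and these $x$ gives $\sum\min\{P_1,P_2\}\ge0.9+0.9-1$. Thus $\tv(P_1,P_2)\le0.2$ for every $k$.

Suppose that $a^1$ and $a^2$ are not equivalent for $M'$. Then they predict different output links under some extension of $\ell$ to a finite set $U\cup C$. This extension consists of a base on $U\cup C\cup\{v\}$ and a hidden structure on $U\cup C$. Our universal base contains infinitely many disjoint copies of $C$ over $U\cup\{v\}$. On each copy, record $X|(U\cup C)$ and the link at $v$ of $Y|(U\cup C\cup\{v\})$. These records are independent and identically distributed, with different distributions under $P_1$ and $P_2$. Hence $\tv(P_1,P_2)\to1$ as $k$ grows, a contradiction.
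\end{proof}

\section{The complexity of typical inferences: well-founded semantics}\label{section:WellFounded}

We now show how to sample from the class of an unknown hidden structure, and how to compute its mass, given only its output.

\begin{Proposition}\label{proposition:Algorithm}
For every mechanism and profile $\gamma$ there are $t$, $c>0$ and a randomized polynomial-time algorithm $\mathcal{A}$ that, given a base $b$ and an output structure $y$ on $V$, either fails or returns a pair $(\hat u,\hat m)$, and such that:
\begin{itemize}
\item[(i)] on every input, a returned pair satisfies $F(b,\hat u)=y$ and $\hat m=\mu_b(\hat u)$;
\item[(ii)] if $b$ is $(\gamma,t)$-rich, $u$ is drawn from the prior and $y=F(b,u)$, then the distance between the distribution of $\hat u$ and $\pi_u$ has expectation at most $e^{-c|V|}$.
\end{itemize}
\end{Proposition}

The induction calls the algorithm for $M'$ on sets of all sizes. On small sets (ii) allows a constant error, which is too much. The next lemma removes this error once a member of the class is known.

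\begin{Lemma}\label{lemma:Resampling}
Suppose Proposition~\ref{proposition:Algorithm} holds for a mechanism. Then there is an algorithm that, given any $(b,u)$ on $U$ and an integer $N$, runs in time polynomial in $|U|$ and $N$ and always returns a member of $[u]$, with distribution within $2^{-N}$ of $\pi_u$.
\end{Lemma}
\begin{proof}
Let $\gamma_0(j)=2^{-d(j)}/4$, and let ``regular'' mean $(\gamma_0,t_0)$-regular, with $t_0$ from Theorem~\ref{theorem:Rigidity}. Take a fair extension $b^+$ of $b$ and a random extension $u^+$ of $u$ to a set of size $k\ge2|U|$. Run the algorithm $\mathcal{A}$ for $\gamma_0$ on $b^+$ and $F(b^+,u^+)$. If it returns $\hat u$, and both $u^+$ and $\hat u$ are regular, return $\hat u|U$. Otherwise return $u$. The result lies in $[u]$, by Theorem~\ref{theorem:Rigidity}(a) and Lemma~\ref{lemma:Classes}(b).

For any fixed $T$, the new elements alone make $b^+$ $(\gamma_0,T)$-rich, except with probability $Ke^{-ck}$. Fix a rich $b^+$, and couple $\hat u$ optimally with a draw $\tilde u$ from $\pi_{u^+}$. If $u^+$ were drawn entirely from the prior, $\tilde u$ would follow the prior too. Then, except with probability $Ke^{-ck}$, we would have $\hat u=\tilde u$ with both $u^+$ and $\tilde u$ regular. Conditioning on $u^+|U=u$ multiplies this error by at most $1/\pro(u)$, whose logarithm is polynomial in $|U|$. So a polynomial $k$ makes the total error at most $2^{-N}$. Finally, $\tilde u|U$ has distribution $\pi_u$.
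\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:Algorithm}]
Use induction on the dimension. If $\sigma$ is empty, check the output and return the empty structure with mass one.

Otherwise, put $\gamma_1=\gamma/6$, and let $\mathcal{A}'$ be the algorithm for $M'$ and $\gamma_1^*$, with threshold $t'$. Let $t_1$ be large enough for Theorem~\ref{theorem:Rigidity} with $\gamma_1$, and for Lemma~\ref{lemma:Regular}(b) to yield $(\gamma_1^*,t')$-regular links. In this proof ``regular'' means $(\gamma_1,t_1)$-regular. Take $T$ from Lemma~\ref{lemma:Regular}(a) for $\gamma_1$ and $t_1$. The algorithm first builds a halving tree by Lemma~\ref{lemma:Halving}, with $T$ and a large $h$, and it fails if it finds none. We take $t\ge\max(T,2h)$ and write $n=|V|$. The algorithm also draws, once and for all, an independent string of random bits for each step of the tree. Every call to $\mathcal{A}'$ at that step uses that string, except for calls made inside Lemma~\ref{lemma:Resampling}.

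Say that a hidden structure $x$ on $V$ \emph{passes} the step $(U,v)$ if:
\begin{itemize}
\item $x$ is regular on $U$ and on $U\cup\{v\}$; and
\item given $\ell(b,x|U)$ and the link at $v$ of the output of $x$ on $U\cup\{v\}$, the algorithm $\mathcal{A}'$ returns a link $a$ such that $(x|U)*a$ is regular.
\end{itemize}
In that case $a$ is equivalent for $M'$ to the link of $x$, by the two parts of Theorem~\ref{theorem:Rigidity}. For a leaf $S$, let $G_S$ be the set of structures that pass all steps on the chain from $S$ to $V$, and let $G$ be the union of the $G_S$. Membership in $G_S$ can be tested in polynomial time.

We first show that, when $b$ is $(\gamma,t)$-rich,
\begin{equation}\label{equation:Cover}
\pro(x\notin G)\le e^{-cn},
\end{equation}
where the probability is over the prior and the strings. Consider a step $(U,v)$. The first condition fails with probability at most $Ke^{-c|U|}$. When it holds, $\ell(b,x|U)$ is $(\gamma_1^*,t')$-rich. For every rich value of $\ell(b,x|U)$, the link returned by $\mathcal{A}'$ can be coupled, with error $e^{-c|U|}$, with a draw $\tilde a$ from the prior conditioned on the class of the true link. The structure $(x|U)*\tilde a$ follows the prior, so it is irregular with probability at most $Ke^{-c|U|}$. Hence a step is failed with probability at most $Ke^{-c|U|}$. Conditioning on the hidden atoms of arity zero changes only $K$, and we now fix them.

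Say that a node $S$ is \emph{reached} if $x$ passes all steps from some leaf below $S$ up to $S$, and let $f(S)$ be the probability that it is not. Leaves have $f=0$. The events that the two children $S_0,S_1$ of $S$ are reached depend on disjoint atoms and disjoint strings. Therefore
\[
f(S)\le f(S_0)f(S_1)+Ke^{-c|S|},
\]
with $K$ and $c$ independent of $h$. For large $h$, induction gives $f(S)\le\frac12e^{-c|S|/2}$, and (\ref{equation:Cover}) follows.

We now describe the algorithm. The masses of structures on fewer than $2h$ elements form a finite table of rationals, which is built in. Let $\mu_0>0$ be the least prior probability of such a structure. Let $L\le n$ be the number of leaves, and fix an order on them. A \emph{trial} is as follows; it is abandoned if a call to $\mathcal{A}'$ fails.
\begin{itemize}
\item Choose a leaf $S$ uniformly and draw $x$ on $S$ from the prior. Set $m\leftarrow\mu(x)$, and continue with probability $\mu_0/m$.
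\item For each step $(U,v)$ on the chain from $S$ to $V$:
\begin{itemize}
\item run $\mathcal{A}'$ on $\ell(b,x)$ and the link at $v$ of $y|(U\cup\{v\})$, obtaining $(a,m')$;
\item resample $a$ within its class, by Lemma~\ref{lemma:Resampling} for $M'$ with $N=n$;
\item set $x\leftarrow x*a$ and $m\leftarrow m\,m'$.
\end{itemize}
\item Accept $(x,m)$ if $F(b,x)=y$ and $S$ is the first leaf with $x\in G_S$.
\end{itemize}
The algorithm makes $\lceil n^2/\mu_0\rceil$ trials and returns the first accepted pair. It runs in polynomial time. An accepted $x$ is regular all along its chain, and resampling preserves masses. So $m=\mu_b(x)$ by (\ref{equation:Product}), which proves (i).

For (ii), fix the tree, the strings and $u$, and suppose first that resampling is exact. Let $\hat u\in G_S$ have output $y$. A trial from $S$ starts with $\hat u|S$ and continues with probability $\mu_0\pro(\hat u|S)/\mu(\hat u|S)$; here $\hat u|S$ is the restriction. If the trial has built $\hat u|U$, then $\mathcal{A}'$ receives exactly the input in the definition of passing. It therefore returns a link equivalent to the link $e$ of $\hat u$, and resampling yields $e$ with probability $\pro(e)/\mu'(e)$. By (\ref{equation:Product}), the trial builds $\hat u$ with probability $\mu_0\pro(\hat u)/\mu_b(\hat u)$. So each $\hat u\in G$ with output $y$ is accepted by a trial with probability
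\[
\frac{\mu_0}{L}\cdot\frac{\pro(\hat u)}{\mu_b(\hat u)} .
\]

Suppose $\pi_u(G)\ge1/2$. The members of $G$ with output $y$ are regular on $V$, so by Theorem~\ref{theorem:Rigidity}(a) they are exactly the members of $G\cap[u]$. A trial thus accepts with probability at least $\mu_0/(2n)$, and what it accepts follows $\pi_u$ conditioned on $G$. All trials fail with probability at most $e^{-n/2}$. Consequently the distance from $\pi_u$ is at most $2(1-\pi_u(G))+e^{-n/2}$, a bound that is trivial when $\pi_u(G)<1/2$. The average of $\pi_u$ over $u$ is the prior, so (\ref{equation:Cover}) bounds the expectation of this distance. Inexact resampling and the search for the tree add at most $Kn^32^{-n}$. Increasing $t$ absorbs the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:Main}]
Take the mechanism of Lemma~\ref{lemma:Elimination} and the profile $\gamma(j)=\lambda^{d(j)}/2$. In a perturbed design, distinct elements have independent types over a set $A$, and each type has probability at least $\lambda^{d(|A|)}$. So, for any fixed $T$, the design is $(\gamma,T)$-rich except with probability $Ke^{-cn}$. Fix such a design $b$, with $T$ large. We run $\mathcal{A}$ on $b$ and the encoding of $\bE$.

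Let $H$ be the set of total choices that are $(\gamma,t)$-regular with $b$, where $t$ is large enough for Lemma~\ref{lemma:Elimination} and Theorem~\ref{theorem:Rigidity}. On $H$ the evidence coincides with the output of the mechanism. If $u\in H$ has evidence $\bE$, then the members of $H$ with evidence $\bE$ are exactly those of $H\cap[u]$.

Draw $u$ from the program. Both $1-\pro(H|\bE)$ and $1-\pi_u(H)$ have expectation $1-\pro(H)\le e^{-cn}$. Put $\epsilon=e^{-cn/2}$. By Markov's inequality, except with probability $4\epsilon$, we have that $u\in H$, both of these quantities are at most $\epsilon$, and the distribution of $\hat u$ is within $\epsilon$ of $\pi_u$.

In that case $\pro(\cdot|\bE)$ and $\pi_u$ are both within $\epsilon$ of the prior conditioned on $H\cap[u]$, which gives (b). Moreover $\pro(H\cap[u])$ is within a factor $1-\epsilon$ of both $\pro(\bE)$ and $\mu_b(u)$. With probability at least $1-\epsilon$ the algorithm returns a member of $[u]$, and then $\hat m=\mu_b(u)$. This gives (a), after decreasing $c$.
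\end{proof}

The perturbation was used only to make the design rich. So the theorem holds for every sufficiently rich design, a condition that can be tested in polynomial time.

\section{The complexity of typical inferences: credal semantics}\label{section:Credal}

Under the credal semantics, evidence need not have a unique distribution. It does if only probabilistic facts are observed, and already in that case the analogue of Theorem~\ref{theorem:Main} fails. The reason is that a stable model can guess an order on the individuals.

We use three known results. First, every isomorphism-invariant property of finite structures that is in $\mathsf{NP}$ is defined by an existential second-order sentence \citep{Fagin74}. Second, there is a polynomial-time algorithm that succeeds on an isomorphism-closed class containing all but $O(n^{-1/7})$ of the graphs on $n$ vertices, and there orders the vertices in an isomorphism-invariant way \citep{BES80}. Third, suppose that every language in $\mathsf{NP}$ can be decided, with bounded error, on all but a fraction $\delta$ of the strings of length $k$, in time polynomial in $k$ and $1/\delta$. Then one-way functions do not exist \citep{IL90,BT06}.

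\begin{Theorem}\label{theorem:Credal}
Suppose one-way functions exist. There are a consistent {\sc plp} and an atom $\mathsf{q}$ with the following property. The only probabilistic facts are $0.5::\mathsf{e}(X,Y)$ and $0.5::\mathsf{s}(X)$; these two predicates are observed, and all others are hidden. No randomized polynomial-time algorithm computes $\overline{\pro}(\mathsf{q}|\bE)$ within $1/3$, with probability $2/3$, on all but a fraction $1/n$ of the evidence for all large $n$.
\end{Theorem}
\begin{proof}
Take any language $\mathcal{L}$ in $\mathsf{NP}$. Given $\mathsf{e}$ and $\mathsf{s}$ on $n$ individuals, form the graph that joins $a$ and $b$ when exactly one of $\mathsf{e}(a,b)$ and $\mathsf{e}(b,a)$ holds. Let $\Phi$ say that the ordering algorithm succeeds on this graph, and that the values of $\mathsf{s}$ on the first $n-\lfloor\sqrt n\rfloor^2$ individuals spell a string in $\mathcal{L}$. This property is invariant and in $\mathsf{NP}$, so it is defined by a sentence $\exists\bar R\,\varphi$ with $\varphi$ first-order.

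For each $\mathsf{r}$ in $\bar R$, write $\mathsf{r}(\bar X)\colonminus\naf\mathsf{nr}(\bar X)$ and $\mathsf{nr}(\bar X)\colonminus\naf\mathsf{r}(\bar X)$. Add acyclic rules, one predicate per subformula, that make $\mathsf{q}$ the value of $\varphi$; equality is given by the fact $\mathsf{eq}(X,X)$. Each total choice has exactly one stable model for each interpretation of $\bar R$, so the program is consistent. The evidence determines the total choice. Hence $\overline{\pro}(\mathsf{q}|\bE)$ is $1$ if $\Phi$ holds and $0$ otherwise.

Suppose an algorithm as in the statement exists for this program, and amplify its success probability to $0.9$. Given a string $z$ of length $k$ and $\delta>0$, put $n=j^2+k$, where $j\ge k$ is polynomial in $k$ and $1/\delta$ and is large enough. Draw $\mathsf{e}$ at random. If the ordering succeeds, write $z$ followed by random bits into $\mathsf{s}$ along the order, and run the algorithm. For uniform $z$, this evidence is within $O(n^{-1/7})$ of uniform. By Markov's inequality, we decide $\mathcal{L}$ with probability at least $2/3$ on all but a fraction $O(n^{-1/7})\le\delta$ of the strings $z$. If this were possible for every $\mathcal{L}$, one-way functions would not exist.
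\end{proof}

\section{Conclusion}\label{section:Conclusion}

We have obtained three results. First, on typical evidence the posterior distribution of a {\sc plp} is, up to an exponentially small error, the prior restricted to one class of equivalent explanations, and the mass of this class factorizes exactly. Second, this yields a polynomial-time algorithm for likelihoods and posterior samples, for every program under the well-founded semantics and for arbitrary perturbed designs. Third, the credal semantics admits no such algorithm, if one-way functions exist. Table~\ref{table:Complexity} sets these results beside the worst-case ones.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c||c|c|}\hline
 & Exact, worst-case query & Approximate, typical evidence \\ \hline\hline
Acyclic or stratified & $\mathsf{PP}$-complete & polynomial \\ \hline
General, well-founded & $\mathsf{PP}$-complete & polynomial \\ \hline
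General, credal & $\mathsf{PP}^{\mathsf{NP}}$-complete & hard, given one-way functions \\ \hline
\end{tabular}
\end{center}
\caption{Query complexity. The middle column is due to \citet{CM17}; the last column is given by Theorems~\ref{theorem:Main} and~\ref{theorem:Credal}.}
\label{table:Complexity}
\end{table}

The rules entered the proof of Theorem~\ref{theorem:Main} only through Lemma~\ref{lemma:Elimination}. So the theorem also holds for models in which independent random relations are transformed by first-order or least fixed-point formulas without an order.

Our result is about complexity, and we do not offer the algorithm as a practical one. The degree of the polynomial, the constant $c$ and the built-in table all depend on the program, and we have not tried to control them. The probabilities and the noise rate are constants. This is what makes recursion collapse in Lemma~\ref{lemma:Elimination}, and our method does not reach sparse models whose probabilities decrease with $n$. It would be useful to know how fast they may decrease, whether \emph{exact} inference is hard on typical evidence, and which non-stratified programs remain tractable on typical evidence under the credal semantics.

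\end{document}
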